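# SPECTRAL BANDS AND THE CONVERGENCE FACTOR OF THE UNRESTARTED CONJUGATE GRADIENT METHOD AT A NONDEGENERATE MINIMIZER

Claude

*Autonomous unpublished manuscript*

**Abstract**—The root convergence factor of the conjugate gradient method without restarts is determined for iterates that approach a minimizer where the Hessian is positive definite and Hölder continuous. The analysis covers the Fletcher–Reeves formula when the relative error of the line search is bounded by a power of the gradient norm, and the Polak–Ribière formula when the search is exact. A conservation law widens each eigenvalue of the Hessian into a band, and the factor equals the optimal polynomial convergence factor for the union of the bands. In four or more dimensions, the largest Polak–Ribière factor for condition number $\kappa$ is $(\kappa-1)/(\kappa^2+6\kappa+1)^{1/2}$.

## 1. INTRODUCTION

This paper determines how fast the conjugate gradient method converges to a nondegenerate minimizer when it is never restarted. Hager's analysis of his search scheme [1], like the classical theory of $n$-step quadratic convergence, assumes that the direction is periodically reset to the negative gradient. Without resets, the method enters the region where the cost is nearly quadratic with a direction that the linear method would not have produced, and the Krylov subspace theory no longer applies. We show that the main estimate of that theory survives if the eigenvalues are replaced by intervals.

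Let $A$ be the Hessian at the minimizer $x^*$, with eigenvalues $0<\lambda_1\le\dots\le\lambda_n$ and condition number $\kappa$. From the gradient $g_k$ and the search direction $d_k$ form
$$R_k=I+2\,d_kg_k^T/|g_k|^2,\qquad B_k=R_k^TAR_k .$$
For a quadratic cost and the Fletcher–Reeves formula with exact searches, the eigenvalues $\mu_1\le\dots\le\mu_n$ of $B_k$ are the same for every $k\ge1$, whatever the first direction. Let $E$ be the union of the intervals joining $\lambda_i$ to $\mu_i$. Theorem 1 shows that the classical polynomial error bound holds with $E$ in place of the spectrum, and it gives a lower bound with the same asymptotic factor $\rho(E)$.

Theorem 2 treats a general cost whose Hessian is Hölder continuous at $x^*$. If the iterates converge to $x^*$, then the eigenvalues of $B_k$ converge, and for the limiting set $E$,
$$\lim_{k\to\infty}|x_k-x^*|^{1/k}=\rho(E)<1 .$$
This holds for the Polak–Ribière formula with exact searches. It holds for the Fletcher–Reeves formula under an accuracy condition which, for a strongly convex cost, is met by the single quadratic interpolation of [1].

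Section 6 compares the two formulas for exact searches and the usual first direction $d_0=-g_0$. For a strongly convex cost as above, the Fletcher–Reeves factor tends to zero as the starting point approaches $x^*$. The Polak–Ribière factor is at most $(\kappa-1)/(\kappa^2+6\kappa+1)^{1/2}\approx1-4/\kappa$. When $n\ge4$, this value is attained by smooth costs arbitrarily close to a quadratic, from starting points arbitrarily close to $x^*$. Thus the factor $1-O(\kappa^{-1/2})$ of the linear method can be lost even locally. Exact arithmetic is assumed throughout.

We now review the related literature. Cohen [2] proves $n$-step quadratic convergence for the restarted method. The work closest to ours is that of Crowder and Wolfe [3] and Powell [4]. An example in [3] shows that the unrestarted method can converge linearly, and [4] shows that on a convex quadratic it either terminates or converges only linearly. These papers do not determine the rate in general. Powell [5] observes that the Fletcher–Reeves iteration can be arbitrarily slow. Das Gupta *et al.* [6] obtain nonasymptotic bounds and adverse examples for strongly convex costs with a Lipschitz gradient; their Fletcher–Reeves bound deteriorates as the iterations proceed. Greenbaum [7] shows that rounding errors act as though each eigenvalue were replaced by a tiny cluster. Theorem 1 has a similar form, but concerns a different perturbation, which may be arbitrarily large. Recent work on Forsythe's conjecture [8] deals with the restarted iteration.

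Our tools come from integrable systems. Isospectral rank two perturbations are studied by Moser [9], and recurrence (3) below is related to the discrete Neumann systems of [10, 11]. Identities like that of Lemma 3 are standard for finite-gap Jacobi matrices [12]. We know of no earlier use of these ideas to find the rate of the unrestarted method.

## 2. THE BANDS

Let $g_k=\nabla f(x_k)$, and let $|\cdot|$ be the Euclidean norm. The conjugate gradient iteration is
$$x_{k+1}=x_k+s_kd_k,\qquad d_{k+1}=-g_{k+1}+\beta_kd_k, \tag{1}$$
and it terminates if a gradient vanishes. The Fletcher–Reeves (FR) formula is $\beta_k=|g_{k+1}|^2/|g_k|^2$. The Polak–Ribière (PR) formula is $\beta_k=g_{k+1}^T(g_{k+1}-g_k)/|g_k|^2$. The line search is *exact* if $g_{k+1}^Td_k=0$. In terms of $p_k=d_k/|g_k|^2$, we have $R_k=I+2p_kg_k^T$ and
$$p_{k+1}=c_kp_k-\frac{g_{k+1}}{|g_{k+1}|^2},\qquad c_k=1\ \text{ (FR)},\qquad c_k=1-\frac{g_{k+1}^Tg_k}{|g_{k+1}|^2}\ \text{ (PR)}. \tag{2}$$

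In this section and the next, $f(x)=\frac12x^TAx$ with $A$ symmetric and positive definite, and the FR formula is used with exact searches. An exact search gives $g_{k+1}^Tp_{k+1}=-1$. After discarding one step if necessary, we may therefore assume that $g_0^Tp_0=-1$. The first direction is otherwise arbitrary. The iteration becomes
$$g_{k+1}=g_k+a_kAp_k,\qquad p_{k+1}=p_k-\frac{g_{k+1}}{|g_{k+1}|^2},\qquad a_k=\frac1{p_k^TAp_k}. \tag{3}$$
The matrix $R_k$ reverses $p_k$ and fixes every vector orthogonal to $g_k$. In particular, $\det B_k=\det A$.

For a square matrix $R$, let $\nu(R)$ be the vector of ordered singular values of $A^{1/2}R$. Its squared components are the eigenvalues of $R^TAR$, and by Weyl's inequality,
$$|\nu(R)-\nu(R')|_\infty\le\lambda_n^{1/2}\|R-R'\|. \tag{4}$$

**Lemma 1**

*For any vectors $p$ and $g$,*
$$\nu(I+2pg^T)=\nu\big(I-2p\,(g+Ap/p^TAp)^T\big)\quad\text{if }p\ne0, \tag{5}$$
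$$\nu(I-2pg^T)=\nu\big(I+2(p-g/|g|^2)\,g^T\big)\quad\text{if }g\ne0. \tag{6}$$
*Hence the eigenvalues of $B_k$ are independent of $k$ under (3). If (3) terminates, they equal the eigenvalues of $A$.*

*Proof.* The matrix $T=I-2pp^TA/p^TAp$ satisfies $T^TAT=A$ and $Tp=-p$. Thus $\nu(TR)=\nu(R)$ for every $R$, and $T(I+2pg^T)=T-2pg^T$ is the matrix on the right of (5). The matrix $S=I-2gg^T/|g|^2$ is orthogonal and $g^TS=-g^T$. Thus $\nu(RS)=\nu(R)$, and $(I-2pg^T)S=S+2pg^T$ is the matrix on the right of (6).

Under (3), these identities give $\nu(R_k)=\nu(I-2p_kg_{k+1}^T)=\nu(R_{k+1})$. If $g_{k+1}=0$, the first equality reads $\nu(R_k)=\nu(I)$. □

Let $\mu_1\le\dots\le\mu_n$ be these conserved eigenvalues. The $i$th *band* is the closed interval with endpoints $\lambda_i$ and $\mu_i$, in either order. Let $E$ be the union of the bands, and let $E^\circ$ be the union of those with positive length. If $d_0=-g_0$, then $R_0$ is orthogonal and $E$ is the spectrum of $A$. Define the polynomials
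$$\chi(z)=\det(zI-A),\qquad Q(z)=\det(zI-B_0),\qquad N_k(z)=\chi(z)\,g_k^T(A-zI)^{-1}g_k .$$

**Lemma 2**

*If $g_k\ne0$, then $N_k(z)=-|g_k|^2\prod_{i=1}^{n-1}(z-\gamma_i)$, where the $\gamma_i$ depend on $k$ and*
$$\max\{\lambda_i,\mu_i\}\le\gamma_i\le\min\{\lambda_{i+1},\mu_{i+1}\}.$$
*In particular, the bands do not overlap, and $\chi Q\le0$ on $E$.*

*Proof.* By Cramer's rule, the product formula holds with $\gamma_i$ the ordered eigenvalues of the quadratic form of $A$ restricted to the hyperplane orthogonal to $g_k$. Since $R_k$ fixes this hyperplane, the form of $B_k$ has the same restriction. Apply Cauchy's interlacing theorem to both $A$ and $B_k$. □

Define
$$m_k(E)=\min_P\max_{t\in E}|P(t)|,\qquad \rho(E)=\lim_{k\to\infty}m_k(E)^{1/k},$$
where $P$ ranges over the real polynomials of degree at most $k$ with $P(0)=1$. We use the following classical facts (see [13]). If $E\subset[a,b]$ with $0<a<b$, then
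$$m_k(E)\le2\left(\frac{\sqrt b-\sqrt a}{\sqrt b+\sqrt a}\right)^k. \tag{7}$$
If $E^\circ$ is empty, then $m_n(E)=0$ and $\rho(E)=0$. Otherwise isolated points do not affect the limit, and $\rho(E)=e^{-\mathcal G(0)}\in(0,1)$. Here $\mathcal G$ is the Green's function of $\mathbb C\setminus E^\circ$: it is harmonic there, it tends to zero at $E^\circ$, and $\mathcal G(z)-\log|z|$ is bounded at infinity. It can be written as an explicit hyperelliptic integral [14].

## 3. QUADRATIC FUNCTIONS

Let $\|x\|_A=(x^TAx)^{1/2}$, so that $N_k(0)=\chi(0)\|x_k\|_A^2$. Put
$$y(z)=\prod_{i=1}^n\big[(z-\lambda_i)(z-\mu_i)\big]^{1/2},$$
where each factor is analytic off its band and asymptotic to $z$ at infinity. Then $y$ is analytic off $E^\circ$ and $y^2=\chi Q$. Since $\det B_0=\det A$, we have $y(0)=\chi(0)$. The following identity is derived in the Appendix.

**Lemma 3**

*If $g_0,\dots,g_k$ are nonzero, then there are real polynomials $X$ and $Y$ such that the functions $F^\pm=X\pm Yy$ satisfy*
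$$F^+F^-=X^2-\chi QY^2=N_0N_k, \tag{8}$$
$$F^+(0)=N_0(0),\qquad F^-(0)=N_k(0),\qquad F^\pm(z)=O(|z|^{n-1\pm k})\ \text{ as }z\to\infty. \tag{9}$$

**Theorem 1**

*Consider iteration (3) with $g_0^Tp_0=-1$. For every $k$ for which $x_k$ is defined,*
$$\|x_k\|_A\le m_k(E)\,\|x_0\|_A. \tag{10}$$
*If $\mu_i=\lambda_i$ for every $i$, the iteration terminates within $n$ steps. Otherwise it never terminates, and with $M=\max\{\lambda_n,\mu_n\}$,*
$$\|x_k\|_A\ge\frac{\det A}{M^n}\,\rho(E)^{k+n-1}\|x_0\|_A. \tag{11}$$
*In the latter case, $\|x_k\|_A^{1/k}$ tends to $\rho(E)$.*

*Proof.* In proving (10), we may assume that $g_0,\dots,g_k$ are nonzero. We may also assume that $n\ge2$, since $x_1=0$ when $n=1$.

Suppose first that the $2n$ zeros of $\chi Q$ are distinct. Let $r$ be analytic off $E$, real on the rest of the real axis, and zero at infinity, with continuous boundary values on each side of $E$ apart from inverse square root singularities at the endpoints. Cauchy's formula gives
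$$r(0)=\frac1\pi\int_E\operatorname{Im}r(t+i0)\,\frac{dt}t. \tag{12}$$
Inside the $l$th band, $y(t+i0)=i(-1)^{n-l}|y(t)|$. By Lemma 2, each $N_j$ has the sign $-(-1)^{n-l}$ there. Hence $\operatorname{Im}(N_j/y)=|N_j|/|y|$ on every band, and (12) yields
$$\|x_j\|_A^2=\frac1\pi\int_E\frac{|N_j|}{|y|}\,\frac{dt}t. \tag{13}$$

Now let $P$ be a real polynomial of degree at most $k$ with $P(0)=1$, and take $r=PF^-/y=PX/y-PY$. By (9), $r$ vanishes at infinity and $r(0)=\|x_k\|_A^2$. On $E$ we have $|\operatorname{Im}r|=|PX|/|y|$. Moreover, $X^2\le N_0N_k$ on $E$ by (8), since $\chi Q\le0$ there. Relations (12) and (13) and the Schwarz inequality give
$$\|x_k\|_A^2\le\max_E|P|\cdot\frac1\pi\int_E\frac{|N_0N_k|^{1/2}}{|y|}\,\frac{dt}t\le\max_E|P|\;\|x_0\|_A\|x_k\|_A .$$
This proves (10) when the zeros are distinct.

For fixed $P$, both $x_k$ and $\max_E|P|$ depend continuously on $(A,g_0,p_0)$. It therefore suffices to show that the data with distinct zeros are dense. The admissible data form a connected analytic manifold on which the discriminant of $\chi Q$ is analytic, so one example is enough. Let $A$ be diagonal with distinct entries. Choose a unit vector $g$ and a vector $v$ orthogonal to it whose components satisfy $g^{(i)}v^{(i)}\ne0$ for each $i$. Take $g_0=g$ and $p_0=\delta v-g$. By (6), $\nu(R_0)=\nu(I-2\delta vg^T)$, so
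$$\mu_i=\lambda_i\big(1-4\delta g^{(i)}v^{(i)}\big)+O(\delta^2).$$
The zeros are distinct for small $\delta\neq0$, and (10) follows in general.

If every $\mu_i=\lambda_i$, then $m_n(E)=0$ and (10) gives termination. Otherwise Lemma 1 excludes termination. In this case the function
$$\log|F^+(z)|-(n-1+k)\,\mathcal G(z)$$
is subharmonic off $E^\circ$, and by (9) it is bounded above near infinity. As $z$ approaches $t\in E^\circ$, the limiting values of $y$ are purely imaginary, so $|F^+(z)|^2$ tends to $N_0(t)N_k(t)$. By Lemma 2,
$$|N_j(t)|\le M^{n-1}|g_j|^2\le M^n\|x_j\|_A^2 .$$
The maximum principle now gives
$$\det A\,\|x_0\|_A^2=|F^+(0)|\le M^n\|x_0\|_A\|x_k\|_A\,\rho(E)^{-(n-1+k)},$$
which is (11). □

As a first consequence, the Chebyshev bound extends to an arbitrary first direction, with no dependence on the dimension.

**Corollary 1**

*In Theorem 1, let $\theta$ be the angle between $d_0$ and $-g_0$, and put $\omega=(1+\sin\theta)/(1-\sin\theta)$. Then $E\subset[\lambda_1/\omega,\ \omega\lambda_n]$ and*
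$$\|x_k\|_A\le2\left(\frac{\omega\sqrt\kappa-1}{\omega\sqrt\kappa+1}\right)^k\|x_0\|_A .$$

*Proof.* We may assume that $n\ge2$. The matrix $R_0$ preserves a plane containing $g_0$ and $p_0$, and it is the identity on the orthogonal complement. On the plane it has determinant $-1$ and squared Frobenius norm $4\sec^2\theta-2=\omega+1/\omega$. Its extreme squared singular values are therefore $\omega$ and $1/\omega$. This gives the inclusion, and the estimate follows from (7) and (10). □

Two known examples illustrate Theorem 1. If $A=I$ and $n\ge2$, then $E=[1/\omega,\omega]$ and $\rho(E)=\sin\theta$, which is the slow convergence described in [5]. The example in [3] has
$$A=\operatorname{diag}(0.1,1,1),\qquad g_0=\frac{(1,-\sqrt5,0)^T}{\sqrt6},\qquad d_0=\frac{(-10\sqrt5,\,14,\,-3\sqrt6)^T}{4\sqrt{30}} .$$
The eigenvalues of $B_0$ are $0.25$, $0.25$ and $1.6$. The three bands join to form $E=[0.1,1.6]$, and $\rho(E)=3/5$.

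## 4. THE LINE SEARCH

We turn to a general cost, normalized so that $x^*=0$ and $f(0)=0$. We assume:

**(H)** $f$ is twice continuously differentiable near $0$, $\nabla f(0)=0$, $A=\nabla^2f(0)$ is positive definite, and $\|\nabla^2f(x)-A\|=O(|x|^\alpha)$ for some $\alpha\in(0,1]$.

Near $0$, the quantities $f(x)$, $|x|^2$ and $|\nabla f(x)|^2$ are then bounded by constant multiples of one another. An infinite sequence generated by (1), from any $x_0$ and $d_0$, will be called a *convergent run* if $x_k\to0$ and one of the following holds:

(a) The FR formula is used, and for all large $k$,
$$|g_{k+1}^Td_k|\le C|g_k|^\alpha\,|g_k^Td_k|. \tag{14}$$

(b) The PR formula is used, and the line search is exact.

Here and below, $C$ and $c$ are positive constants independent of $k$. For a strongly convex $C^2$ cost and exact searches, the convergence of $x_k$ is classical [15, 16].

When $f$ is strongly convex, (14) is supplied by the interpolation step in [1, Section 6]. Put $\phi(s)=f(x_k+sd_k)$, with $\phi'(0)<0$. That scheme finds $a>0$ with $\phi(a)\le\phi(0)$ and computes the minimizer $q$ of the quadratic matching $\phi(0)$, $\phi'(0)$ and $\phi(a)$. Thus $q=-\phi'(0)/\phi''(\xi_1)$ and
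$$\phi'(q)=\phi'(0)\big[1-\phi''(\xi_2)/\phi''(\xi_1)\big],$$
with $\xi_1\in(0,a)$ and $\xi_2\in(0,q)$. The corresponding points lie within $O(|g_k|)$ of the minimizer, so $s_k=q$ satisfies (14). So does any step with $\phi(s_k)\le\phi(q)$, because $\phi-\min\phi$ is comparable to $(\phi')^2/|d_k|^2$.

The next lemma compares one step of a convergent run with (3). We retain the notation $a_k=1/p_k^TAp_k$, write $x_{k+1}-x_k=t_kp_k$, and put
$$\epsilon_k=\max\{|x_{k-1}|,|x_k|,|x_{k+1}|\}^\alpha,\qquad x_{-1}=x_0 .$$

**Lemma 4**

*Under (H), a convergent run satisfies, for large $k$,*
$$g_{k+1}^Tp_k=O(\epsilon_k),\qquad g_k^Tp_k=-1+O(\epsilon_k), \tag{15}$$
$$t_k=a_k\big(1+O(\epsilon_k)\big),\qquad f(x_k)-f(x_{k+1})=\tfrac12t_k\big(1+O(\epsilon_k)\big), \tag{16}$$
$$|p_k|\,|g_{k+1}-g_k-a_kAp_k|=O(\epsilon_k). \tag{17}$$
*In case (b), we also have*
$$|p_k||g_k|\le C,\qquad g_{k+1}^Tg_k=O(\epsilon_k|g_k|^2). \tag{18}$$

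*Proof.* In case (b), (15) holds with no error terms. In case (a), put $\eta_k=g_{k+1}^Tp_k$. By (2), $g_k^Tp_k=\eta_{k-1}-1$, so (14) gives $|\eta_k|\le C|g_k|^\alpha(1+|\eta_{k-1}|)$. Since $g_k\to0$, the $\eta_k$ are bounded, and (15) follows.

Let $H_k=A+O(\epsilon_k)$ be the average of the Hessian over the segment from $x_k$ to $x_{k+1}$. Then $g_{k+1}-g_k=t_kH_kp_k$. Taking the inner product with $p_k$ gives $t_kp_k^TH_kp_k=1+O(\epsilon_k)$. This proves (17) and the first part of (16). The second part follows from a Taylor expansion about $x_k$.

In case (b), we have $p_k^T(g_{k+1}-g_k)=1$, and (2) gives
$$p_{k+1}^T(g_{k+1}-g_k)=0. \tag{19}$$
Thus $p_{k+1}^TH_kp_k=0$, and by (2),
$$p_{k+1}^TH_kp_{k+1}=-p_{k+1}^TH_kg_{k+1}/|g_{k+1}|^2 .$$
This bounds $|p_{k+1}||g_{k+1}|$. Finally, the vector $v=c_{k-1}p_{k-1}=p_k+g_k/|g_k|^2$ is orthogonal to $g_k$, so $|v|\le|p_k|$. Since $p_k^TH_{k-1}v=0$,
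$$\frac{g_{k+1}^Tg_k}{|g_k|^2}=(g_{k+1}-g_k)^Tv=t_kp_k^T(H_k-H_{k-1})v=O(\epsilon_k).\qquad\square$$

## 5. CONVERGENCE

We first show that the errors $\epsilon_k$ are summable. For the FR formula, this requires ruling out directions that become orthogonal to the gradient. We use a quantity that is conserved by (3) and changes little for a general cost.

**Lemma 5**

*Under (H), the products $|p_k||g_k|$ are bounded along a convergent run, and there is $b<1$, depending on the run, such that $f(x_{k+1})\le bf(x_k)$ for large $k$. In particular, $\sum\epsilon_k<\infty$.*

*Proof.* Put $L_k=f(x_k)|p_k|^2$, which is comparable to $|p_k|^2|g_k|^2$. By (16), for large $k$,
$$f(x_{k+1})\le(1-c/L_k)f(x_k). \tag{20}$$
It suffices to bound $L_k$, and in case (b) this is done by (18). In case (a), define
$$J_k=2f(x_k)|p_k|^2+x_k^Tp_k .$$
Since $|x_k^Tp_k|\le CL_k^{1/2}$, we have $L_k\le J_k+C$. Replacing first $x_k$ by $x_{k+1}$ and then $p_k$ by $p_{k+1}$ gives
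$$J_{k+1}-J_k=\big[2f(x_{k+1})-2f(x_k)+t_k\big]|p_k|^2+\frac{2f(x_{k+1})(1-2g_{k+1}^Tp_k)-x_{k+1}^Tg_{k+1}}{|g_{k+1}|^2}.$$
The first term is $O(\epsilon_k)$ by (16). The second is $O(\epsilon_k)$ by (15), since (H) implies that $2f(x)-x^T\nabla f(x)=O(|x|^{2+\alpha})$. Hence
$$L_k\le C+C\sum_{j<k}\epsilon_j. \tag{21}$$
As $\epsilon_j\to0$, we obtain $L_k=o(k)$. By (20), $f(x_k)$ then tends to zero faster than every power of $1/k$. The series $\sum\epsilon_j$ therefore converges, and (21) bounds $L_k$. □

**Lemma 6**

*Under (H), the ordered eigenvalues of $B_k$ converge along a convergent run.*

*Proof.* Put $W_k=I-2p_kg_{k+1}^T$. By (4), (5) and (17),
$$|\nu(R_k)-\nu(W_k)|_\infty\le C\epsilon_k .$$
By (2) and (6), $\nu(R_{k+1})=\nu(I-2c_kp_kg_{k+1}^T)$. In case (a), $c_k=1$, so the increments of $\nu(R_k)$ are summable by Lemma 5.

In case (b), put $\tau_k=|p_k||g_{k+1}|$, which is bounded. By (18),
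$$|1-c_k|\le C\epsilon_k/\tau_k^2. \tag{22}$$
Let $D_k=|\nu(R_k)-\nu(I)|_\infty$. Since $\|W_k-I\|=2\tau_k$, there is a constant $C_1$ such that for large $k$,
$$|\nu(R_{k+1})-\nu(R_k)|_\infty\le C_1\epsilon_k/\tau_k,\qquad D_k\le C_1(\tau_k+\epsilon_k).$$
If $D_k\to0$, the lemma holds. Otherwise there is $D>0$ such that $D_k\ge2D$ for infinitely many $k$. Choose such a $k$ so large that
$$C_1\epsilon_j\le D/2\quad\text{for }j\ge k,\qquad \sum_{j\ge k}2C_1^2\epsilon_j/D\le D .$$
Whenever $j\ge k$ and $D_j\ge D$, we have $\tau_j\ge D/(2C_1)$, so the $j$th increment is at most $2C_1^2\epsilon_j/D$. By induction, $D_j\ge D$ for all $j\ge k$, and the increments are summable. □

**Theorem 2**

*Suppose that (H) holds and that $x_k$ is a convergent run. Let $\mu_1\le\dots\le\mu_n$ be the limits of the eigenvalues of $B_k$, and let $E$ be the union of the intervals joining $\lambda_i$ to $\mu_i$. Then*
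$$\lim_{k\to\infty}|x_k-x^*|^{1/k}=\rho(E)<1 .$$
*If $\mu_i\ne\lambda_i$ for some $i$, then $\rho(E)>0$. If $\mu_i=\lambda_i$ for every $i$, then $\rho(E)=0$ and $|x_{k+n}-x^*|/|x_k-x^*|\to0$.*

*Proof.* By Lemma 5, the pairs $(g_k/|g_k|,\ |g_k|p_k)$ are bounded. Consider a subsequence along which they converge to $(\bar g_0,\bar p_0)$. By (15), $\bar g_0^T\bar p_0=-1$. Let $(\bar g_j,\bar p_j)$ be the orbit of (3) starting from this pair, and put $\bar x_j=A^{-1}\bar g_j$. We call it a *limit orbit*. The scaling does not change $R_k$, so every limit orbit has the band set $E$. In particular, $E\subset(0,\infty)$ and $\rho(E)<1$.

We claim that along the subsequence,
$$g_{k+j}/|g_k|\to\bar g_j,\qquad |g_k|\,p_{k+j}\to\bar p_j \tag{23}$$
as long as $\bar g_0,\dots,\bar g_j$ are nonzero, and that the first limit also holds at an index where the limit orbit terminates. Indeed, if (23) holds for $j$, then (17) gives the first limit for $j+1$. If $\bar g_{j+1}\ne0$, then $|p_{k+j}||g_{k+j+1}|$ has a positive limit. Thus $c_{k+j}\to1$, trivially in case (a) and by (22) in case (b), and (2) gives the second limit.

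Suppose that some $\mu_i\ne\lambda_i$. No limit orbit terminates. By (23) and Theorem 1, for each fixed $j$, every limit point of the sequence $\|x_{k+j}\|_A/\|x_k\|_A$ lies between
$$(\det A/M^n)\,\rho(E)^{j+n-1}\qquad\text{and}\qquad m_j(E).$$
The lower and upper limits of $|x_k|^{1/k}$ therefore lie between the $j$th roots of these two numbers. Both roots tend to $\rho(E)>0$ as $j$ increases.

Suppose instead that every $\mu_i=\lambda_i$. Each limit orbit terminates at some index $j\le n$, so $|g_{k+j}|/|g_k|\to0$ along the corresponding subsequence. Since $f(x_k)$ is eventually decreasing, $|x_{k+n}|/|x_k|\to0$ along that subsequence. Every subsequence contains one of this kind, so the whole sequence of ratios tends to zero. □

For a nonquadratic cost, the $\mu_i$ depend on the whole run. They can be bounded through the observed angles.

**Corollary 2**

*In Theorem 2, let $\theta$ be the lower limit of the angle between $d_k$ and $-g_k$. Then $\theta<\pi/2$ and $\rho(E)\le(\omega\sqrt\kappa-1)/(\omega\sqrt\kappa+1)$, where $\omega=(1+\sin\theta)/(1-\sin\theta)$.*

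*Proof.* Some limit orbit starts with the angle $\theta$. Apply Corollary 1 and (7) to it. □

## 6. COMPARISON OF THE TWO FORMULAS

We call $\lim|x_k-x^*|^{1/k}$ the *factor* of a run, and we take it to be zero if the run terminates. For the FR formula, a good starting point permanently improves the factor.

**Theorem 3**

*Suppose that $f$ is differentiable and strongly convex, that (H) holds, and that $A$ has $l$ distinct eigenvalues. There is a constant $C$, depending only on $f$, such that for $x_0$ sufficiently near $x^*$, the factor $\rho$ of the FR iteration with $d_0=-g_0$ and exact searches satisfies*
$$\rho^{\,l}\le C|x_0-x^*|^\alpha .$$

*Proof.* Assume that the run does not terminate. All iterates lie in the level set of $x_0$, and (15) holds with no error terms. Hence (16), (17) and (20) hold for every $k\ge0$, with constants depending only on $f$.

Define $D_k$ as in the proof of Lemma 6. Since $R_0$ is orthogonal, $D_0=0$. Suppose that $D_j\le1$ for $j\le k$. Then $2|p_j||g_j|=\|R_j-I\|$ is bounded in terms of $A$, so (20) gives $f(x_{j+1})\le bf(x_j)$ for $j\le k$, with $b<1$ depending only on $f$. By the proof of Lemma 6,
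$$D_{k+1}\le C\sum_{j\le k}\epsilon_j\le C'|x_0|^\alpha .$$
For small $|x_0|$ this is at most one, and the induction continues. Thus the run converges, and each limiting band has length $O(|x_0|^\alpha)$.

Let $P$ be the minimal polynomial of $A$, scaled so that $P(0)=1$. Then $\max_E|P|=O(|x_0|^\alpha)$. Using the powers of $P$ in the definition of $m_k(E)$ gives $\rho(E)^l\le\max_E|P|$, and Theorem 2 completes the proof. □

The PR formula behaves differently. When a step nearly terminates the iteration, $c_k$ can be far from one, and an arbitrarily small perturbation of a quadratic can open wide bands. Put
$$\rho^*(\kappa)=\frac{\kappa-1}{(\kappa^2+6\kappa+1)^{1/2}} .$$
The upper bound below is an elementary two-step estimate, of a kind known for conjugate gradient eigensolvers [17]. The orbit that attains it is self-similar, like the example in [3].

**Theorem 4**

*(i) Under (H), every convergent run of the PR iteration with exact searches has factor at most $\rho^*(\kappa)$.*

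*(ii) Let $n\ge4$ and $\kappa>1$. There is a positive definite matrix $A$ with condition number $\kappa$ such that, for every $\varepsilon>0$, some strongly convex $f\in C^\infty(\mathbb R^n)$ has the following properties. Its minimizer is $0$, $\nabla^2f(0)=A$, and $\|\nabla^2f-A\|\le\varepsilon$ everywhere. For a sequence of starting points tending to $0$, the PR iteration with $d_0=-g_0$ and exact searches has factor exactly $\rho^*(\kappa)$.*

*Proof.* (i) We may assume that $\rho(E)>0$. Consider a limit orbit, and omit the bars. By (18) and (23), its consecutive gradients are orthogonal. It is therefore also a PR orbit, and (19) gives $p_j^TAp_{j-1}=0$. Since $g_j/|g_j|^2=p_{j-1}-p_j$,
$$\frac{g_j^TAg_j}{|g_j|^4}=\frac1{a_{j-1}}+\frac1{a_j}.$$
Kantorovich's inequality states that $(g^TAg)(g^TA^{-1}g)\le K|g|^4$ with $K=(\kappa+1)^2/(4\kappa)$. By (3), $a_j=\|x_j\|_A^2-\|x_{j+1}\|_A^2$. In terms of $r_j=\|x_{j+1}\|_A^2/\|x_j\|_A^2$, we obtain
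$$\frac1{1-r_{j-1}}+\frac1{1-r_j}\le K+1 .$$
By the convexity of $1/(1-r)$,
$$(r_{j-1}r_j)^{1/2}\le\frac{r_{j-1}+r_j}2\le\frac{K-1}{K+1}=\rho^*(\kappa)^2 .$$
The limit orbit has factor $\rho(E)$ by Theorem 1, so $\rho(E)\le\rho^*(\kappa)$.

(ii) We construct an extremal orbit, connect it to a steepest descent start, and repeat the connection at a sequence of scales.

*The orbit.* Put $\sigma=(\kappa-1)/(\kappa+1)$ and $r=\rho^*(\kappa)=\sigma/(2-\sigma^2)^{1/2}$. Identify $\mathbb R^4$ with $\mathbb C^2$, and let $A$ multiply the two complex components by $1-\sigma$ and $1+\sigma$. If $n>4$, extend $A$ by the identity and all vectors by zeros. Since $r<\sigma$, there is $\zeta\in\mathbb C$ with $|\zeta|=r$ and $\operatorname{Re}\zeta=r^2/\sigma$. It satisfies $\zeta^2-\sigma(1+r^2)\zeta+r^2=0$. For every integer $k$, set
$$\bar g_k=\big(\zeta^k,(-\zeta)^k\big),\qquad \bar x_k=A^{-1}\bar g_k,\qquad \bar d_k=\frac{\bar x_{k+1}-\bar x_k}{1+r^2}.$$
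The equation for $\zeta$ gives $\bar d_{k+1}=-\bar g_{k+1}+r^2\bar d_k$. Also $|\bar g_{k+1}|=r|\bar g_k|$, $\bar g_{k+1}^T\bar g_k=0$, and
$$\bar g_{k+1}^T(\bar x_{k+1}-\bar x_k)=r^{2k}\left[\frac{r^2-\operatorname{Re}\zeta}{1-\sigma}+\frac{r^2+\operatorname{Re}\zeta}{1+\sigma}\right]=0 .$$
Thus $\bar x_k$ is a PR orbit with exact searches for $\frac12x^TAx$, and its factor is $r$.

*The start.* Let $w=\bar x_2-\bar x_1$. Both complex components of $w$ are nonzero, so $w$ and $Aw$ span a plane $\Pi$ that is invariant under $A$. For small $\eta\ge0$, define
$$x_k=\eta\bar x_k\ \ (k\ge2),\qquad x_1=x_2-w,\qquad g_k=Ax_k\ \ (k\ge1),$$
$$p_1=\frac w{w^TAw},\qquad p_0=p_1+\frac{g_1}{|g_1|^2},\qquad g_0=-\frac{p_0}{|p_0|^2},\qquad x_0=x_1-\frac{p_0}{p_0^TAp_0}.$$
Since $w$ is not an eigenvector, $p_0\ne0$ at $\eta=0$, and these vectors are continuous in $\eta$. As $g_2^Tw=0$, we have $g_1^Tp_1=-1$ and $g_1^Tp_0=0$.

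Let $\eta>0$, and let $f$ be any strongly convex function with $\nabla f(x_k)=g_k$ for all $k\ge0$. Then the $x_k$ are the PR iterates from $x_0$. Indeed, $-g_0=|g_0|^2p_0$, and the search along this direction ends at $x_1$. Since $g_1^Tg_0=0$, (2) produces $p_1$, and the next search ends at $x_2$. By (19), $d_2$ is the unique vector of the form $-g_2+\beta w$ that is orthogonal to $g_2-g_1=Aw$. The vector $\eta\bar d_2$ has the same description. Hence $d_2=\eta\bar d_2$, and the iteration follows the scaled extremal orbit from then on.

At $\eta=0$, we have $g_1=-Aw$. The vectors $p_0$ and $p_1$ then span $\Pi$ and satisfy $p_0^TAp_1=0$. Both $g_0$ and $Ax_0=g_1-Ap_0/p_0^TAp_0$ lie in $\Pi$, and both have inner product $-1$ with each of $p_0$ and $p_1$. They are therefore equal, and by continuity,
$$g_0-Ax_0\to0\quad\text{as }\eta\to0. \tag{24}$$
Let $u$ be the value of $x_0$ at $\eta=0$. Then $u\ne0$ and $u\ne-w$.

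*The function.* We may assume that $\varepsilon<1-\sigma$. For $j=1,2,\dots$, we choose a scale $\delta_j\in(0,1/j)$, a closed ball $\Omega_j$ not containing $0$, and a value $\eta_j>0$. The $j$th trajectory is $\delta_jx_0,\delta_jx_1,\dots$ with $\eta=\eta_j$.

Take $\delta_j$ so small that this trajectory misses the earlier balls for all small $\eta\ge0$, and such that $\delta_ju$ lies on no earlier trajectory. The earlier trajectories accumulate only at $0$. Hence some ball $\Omega_j$ centered at $\delta_ju$ misses them, the earlier balls, and the points $0$ and $-\delta_jw$. Let $\psi_j$ be a smooth function supported in $\Omega_j$ and equal to one near the center, and put
$$b_j(x)=\delta_j\psi_j(x)\,(g_0-Ax_0)^Tx .$$
By (24), we can take $\eta_j$ so small that all derivatives of $b_j$ through order $j+2$ have norm at most $2^{-j}\varepsilon$. We also take it so small that $\psi_j=1$ near $\delta_jx_0$ and the rest of the $j$th trajectory misses $\Omega_j$.

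The function $f(x)=\frac12x^TAx+\sum_jb_j(x)$ is smooth and satisfies the Hessian bound. Every derivative of the sum vanishes at $0$. Along the $j$th trajectory, $\nabla f(\delta_jx_k)=\delta_jg_k$ for all $k\ge0$. Each trajectory is therefore a PR run with factor $r$. □

Since $\rho^*$ is continuous and increasing, Theorem 4 also determines the worst case under a global bound on the Hessian. For $n\ge4$, the supremum of the PR factor with exact searches, over all starting points and all $C^\infty$ functions with Hessian eigenvalues in $[1,\kappa]$, is $\rho^*(\kappa)$. For large $\kappa$, this corresponds to about half as many iterations as the steepest descent factor $(\kappa-1)/(\kappa+1)$. The PR formula is known to recover better than the FR formula from a poor direction [5]. Theorems 3 and 4 show that near the minimizer, with exact searches and $d_0=-g_0$, the worst-case comparison favors the FR formula.

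## APPENDIX

*Proof of Lemma 3*

Let $\Gamma=(A-zI)^{-1}$, and for $0\le j\le k$ define the rational functions
$$G_j=g_j^T\Gamma g_j,\qquad U_j=2z\,g_j^T\Gamma p_j-1,\qquad V_j=4z\,p_j^TA\Gamma p_j .$$
We omit the subscript $j$ where possible. Since $A\Gamma=I+z\Gamma$ and $g^Tp=-1$,
$$g^T\Gamma Ap=\frac{U-1}2,\qquad p^TA\Gamma Ap=\frac1a+\frac V4. \tag{A.1}$$
Let $Z$ be the matrix with columns $g$ and $Ap$. Then $B-A=Z\Lambda Z^T$, where
$$\Lambda=\begin{pmatrix}4/a&2\\2&0\end{pmatrix},\qquad \Lambda^{-1}+Z^T\Gamma Z=\begin{pmatrix}G&U/2\\U/2&V/4\end{pmatrix}.$$
By Lemma 1 and the determinant formula for a rank two perturbation,
$$Q/\chi=\det\Lambda\,\det(\Lambda^{-1}+Z^T\Gamma Z)=U^2-GV. \tag{A.2}$$
Substituting (3) in the definitions and using (A.1) gives
$$G_{j+1}=G+aU+\frac{a^2V}4,\qquad U_{j+1}=U+\frac{aV}2-\frac{2zG_{j+1}}{|g_{j+1}|^2}. \tag{A.3}$$

Fix a sign, and put $u_j=U_j\pm y/\chi$. By (A.2), $u^2+GV=2Uu$. Define $\Phi_0=G_0$, $\Theta_0=u_0/2$, and
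$$\Phi_{j+1}=\Phi_j+a_j\Theta_j,\qquad \Theta_{j+1}=\Theta_j-\frac{z\,\Phi_{j+1}}{|g_{j+1}|^2}. \tag{A.4}$$
We claim that $2G_j\Theta_j=u_j\Phi_j$. This is true for $j=0$. If it holds for $j$, then
$$\Phi_{j+1}=\varphi_j\Phi_j,\qquad \varphi_j=1+\frac{au}{2G}.$$
The equation for $u$ and (A.3) give $(u+aV/2)\varphi_j=uG_{j+1}/G$. Consequently,
$$u_{j+1}\Phi_{j+1}=2G_{j+1}\Theta_j-\frac{2zG_{j+1}\Phi_{j+1}}{|g_{j+1}|^2}=2G_{j+1}\Theta_{j+1},$$
which proves the claim.

Indicate the chosen sign by a superscript, and set
$$F^\pm=\chi\Phi_k^\pm=N_0\prod_{j<k}\varphi_j^\pm .$$
The recurrence (A.4) is linear with real polynomial coefficients. After multiplication by $\chi$, its starting values are $N_0$ and $(\chi U_0\pm y)/2$. Hence $F^\pm=X\pm Yy$ with real polynomials $X$ and $Y$. By (A.2) and (A.3),
$$\varphi_j^+\varphi_j^-=1+\frac{aU}G+\frac{a^2V}{4G}=\frac{G_{j+1}}{G_j}. \tag{A.5}$$
Multiplying over $j$ gives (8).

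At $z=0$, we have $U_j=-1$, $y/\chi=1$ and $G_j>0$. Thus $\varphi_j^+(0)=1$ and $F^+(0)=N_0(0)$, and (8) gives $F^-(0)=N_k(0)$. As $z\to\infty$, we have $U_j\to1$, $y/\chi\to1$ and $zG_j\to-|g_j|^2$. Hence $\varphi_j^+/z$ has a finite nonzero limit, and by (A.5) so does $z\varphi_j^-$. Since $N_0$ has degree $n-1$, this proves (9). □
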